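# Sequential Re-measurement of a Noisy Dose: Minimax Rates for a Causal Mean under a Measurement Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population causal mean at a prespecified dose when doses are seen only through noisy measurements, and $m$ measurements may be distributed sequentially among $n$ subjects. The model has two observed strata, no unmeasured confounding, bounded outcomes, and Hölder mean responses of known order $\beta>0$. The dose is a bounded vector in $\mathbb R^d$. Its law is comparable to an envelope that is doubling and nondegenerate at the target. Replicates are conditionally independent, unbiased and nondifferential, with error scale at most a known $\sigma\le1$, and any subject may be measured repeatedly.

We determine the minimax absolute error and the minimum expected length of honest intervals, up to constants and uniformly in $n,m,\sigma$. Measurement error enters through an inverse-square moment of the dose law, multiplied by an entropy factor. One protocol attains the rate without knowing the envelope or the error law. The lower bound covers every adaptive protocol, even when the dose law is known and the errors are Gaussian. We also find the rate for every fixed number of rounds.

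Suppose that $m=n$, that $\sigma>0$ is fixed, and that a ball of radius $h$ about the target has mass of order $h^D$. The rate is then $n^{-\beta/(2\beta+2)}$ for $D<2$ and $(\log n\log\log n/n)^{\beta/(2\beta+2)}$ for $D=2$. For $D>2$ it is the error-free rate $n^{-\beta/(2\beta+D)}$.

## 1 Introduction

This paper determines how accurately a causal mean at one dose can be estimated when the investigator chooses, as data arrive, whose dose to measure again.

Our starting point is the manuscript [S]. It treats a scalar dose with density of order $|a-a_0|^\kappa$ near the target $a_0$, for $\kappa\in[0,2]$ and $\beta\le1$. Each of $n$ subjects is measured once with Gaussian error. At any fixed positive error scale the minimax rate is $(\log\log n/\log n)^\beta$, against $n^{-\beta/(2\beta+\kappa+1)}$ without error. Recovering the latter rate requires an error scale that shrinks polynomially in $n$.

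How much of this loss is forced by the measuring instrument, and how much by the decision to measure everyone once? We keep the instrument and optimize over every way of spending the measurements.

The answer has a short form. Let $G(h)$ be the envelope mass within distance $h$ of the target, and put

$$u_j=4^jG(2^{-j}),\qquad U_J=\sum_{j=0}^Ju_j,\qquad \Phi_{\infty,J}=\sum_{j=0}^Ju_j\log\frac{eU_J}{u_j}.\tag{1}$$

The sum $U_J$ is comparable to the inverse-square moment of the distance to the target, truncated at $2^{-J}$. The ratio $\Phi_{\infty,J}/U_J$ is one plus the entropy of the shares $u_j/U_J$. Under the assumptions of Section 3, Theorem 1 shows that optimal error and optimal honest length have order $2^{-\beta J}$, where $J$ is the largest integer satisfying

$$4^{-\beta J}\,G(2^{-J})\,\min\Big\{n,\ \frac{m}{1+\sigma^2\Phi_{\infty,J}}\Big\}\ \ge\ 1 .$$

Thus one error-free subject is worth $1+\sigma^2\Phi_{\infty,J}$ noisy measurements at resolution $2^{-J}$, up to constants.

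In the model of [S], the same $n$ measurements therefore give a polynomial rate for every $\kappa$. For $\kappa>1$ they give the error-free rate, so the whole loss in rate comes from the allocation. The error-free rate is also attained for three or more jointly measured exposures whose density is bounded above and below.

The upper bound screens subjects at successively finer radii and stops measuring those who appear far from the target. It uses no deconvolution. The lower bound rests on two inequalities for arbitrary stopping rules. One bounds the information that a subject can supply, and the other bounds the measurements needed to obtain it. Theorem 2 gives the corresponding rates for protocols with $r$ rounds.

Sections 2–4 give related work, the model and the main results. Sections 5 and 6 present the procedures and the lower-bound witnesses. Sections 7 and 8 discuss consequences and limitations. All proofs are in the appendices.

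## 2 Related work

Fan and Truong (1993) established logarithmic rates for regression with Gaussian covariate error. Huang and Zhang (2023) estimate a dose-response curve with a mismeasured treatment. Gaïffas (2005) gives error-free rates under a degenerate design. We take the causal model, the envelope formulation and the two optimality criteria from [S].

Replicates are commonly used to learn an error law, as in Delaigle, Hall and Meister (2008), with the replication counts given in advance. Cost-efficient designs have been studied for parametric models, for example by Spiegelman and Gray (1991). Our local fit uses the idea of Delaigle, Fan and Carroll (2009) of replacing latent polynomial moments by unbiased observable ones.

The closest work on allocation concerns infinite-armed bandits. When the mass within $h$ of the best mean has order $h^D$, Carpentier and Valko (2015) found a change of regime at $D=2$ for simple regret. Wang et al. (2022) estimate functionals of the distribution of means. For its maximum they obtain sample complexity $\varepsilon^{-(D+2)}$ without adaptation and, up to logarithmic factors, $\varepsilon^{-\max(D,2)}$ with it. Their elimination bound contains a truncated inverse-square moment. The threshold at two and the inverse-square cost are therefore known for those targets.

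The entropy in (1) is the analogue of the gap entropy that Chen and Li (2016) proposed for best-arm identification. Chen, Li and Qiao (2017) prove an entropy lower bound for sequential sign tests, refining the iterated-logarithm effect of Farrell (1964). We borrow from this line of work the idea of allocating error probabilities in proportion to stage costs. Aronow, Kallus and Lopatto (2026) prove the gap-entropy conjecture. Those lower bounds concern procedures that must classify correctly with a prescribed probability. An estimation protocol need not classify any subject correctly, so Lemma 4 below treats arbitrary stopping rules.

Sequential replication also appears in nested simulation (Broadie, Du and Moallemi, 2011) and in inference on the share of units below a threshold [Q]. The preprint [R] uses the same two hard budgets as we do. It estimates the whole law of the subject means, and its upper bound uses a preassigned design. Round complexity of order $\log\log n$ is familiar from batched bandits (Perchet et al., 2016).

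To our knowledge, the minimax rate under adaptive replication was not previously known for a pointwise regression or causal target. Our bounds match without logarithmic gaps at every regular envelope, including the critical case $D=2$.

## 3 Setup and assumptions

The class constants are $d,\beta,p_{\min},c_{\rm lo},c_{\rm hi},c_G,C_G$, introduced below. Generic constants $c,C>0$ and the relation $\asymp$ depend only on these and on the noncoverage level $\alpha\in(0,1/2)$, unless stated otherwise. Write $B_h$ for the closed ball of radius $h$ about the origin.

A subject has a stratum $X\in\{0,1\}$, a latent dose $A\in\mathcal A$, a potential-outcome schedule $Y(\cdot)$ and an outcome $Y$. The set $\mathcal A\subset a_0+B_1$ is compact and convex, has nonempty interior, and contains the target $a_0$. Put $t=A-a_0$.

**Assumption 1 (Causal structure).** The probabilities $p_x=P(X=x)$ are at least $p_{\min}\in(0,1/2]$. The schedule is jointly measurable with values in $[0,1]$. Moreover $Y(\cdot)\perp A\mid X$ and $Y=Y(A)$.

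Let $\mu_x(a)=E[Y(a)\mid X=x]$. Fubini's theorem gives $E[Y\mid X,A]=\mu_X(A)$. The target is

$$\theta(P)=E[Y(a_0)]=p_0\mu_0(a_0)+p_1\mu_1(a_0).$$

**Assumption 2 (Hölder means).** Let $\ell=\lceil\beta\rceil-1$. The partial derivatives of $\mu_x$ of order at most $\ell$ are bounded by one. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant one.

**Definition 1 (Regular envelope).** For a probability measure $G$ on $\mathcal A-a_0$, write $G(h)=G(B_h)$. Call $G$ regular if, for all $0<h\le1$,

$$G(2h)\le C_GG(h),\qquad \int_{B_h}\Pi(t/h)^2\,dG(t)\ge c_G|\Pi|^2G(h).\tag{2}$$

Here $\Pi$ ranges over polynomials of degree at most $\max(1,\ell)$, and $|\Pi|$ is the Euclidean norm of the coefficients.

Densities proportional to $|t|^\kappa$, $\kappa>-d$, on a ball or half-ball centered at the origin are regular, by scaling. Boundary targets are thus allowed. The envelope need not have a density.

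**Assumption 3 (Dose envelope).** The law $F_x$ of $t$ given $X=x$ satisfies $c_{\rm lo}G\le F_x\le c_{\rm hi}G$, where $G$ is regular and $0<c_{\rm lo}\le1\le c_{\rm hi}$.

**Assumption 4 (Replicates).** Given $(X,A,Y(\cdot))$, the measurements $W_1,W_2,\dots$ are independent with a common law depending only on $(X,A)$. For a known $\sigma\in[0,1]$,

$$E[W_1\mid X,A]=A,\qquad E\big[|W_1-A|^2\mid X,A\big]\le d\sigma^2 .$$

Let $\mathcal P(G,\sigma)$ be the class of laws satisfying Assumptions 1–4. Its *Gaussian subclass* has $W_k\sim N(A,\sigma^2I)$ conditionally. The model of [S] corresponds to that subclass with $d=1$ and $dG=(\kappa+1)2^\kappa|t|^\kappa dt$ on $[-1/2,1/2]$.

**Definition 2 (Protocol).** There are $n$ independent subjects with law $P$. A protocol first sees all pairs $(X_i,Y_i)$ and an independent random seed. In each round it chooses, as a measurable function of everything seen so far, how many new measurements to take on each subject. It takes at most $m$ measurements in total on every sample path. It uses at most $r$ rounds, where $r=\infty$ means no restriction.

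**Definition 3 (Criteria).** The minimax risk $R_r(n,m,\sigma)$ is the infimum of $\sup_{P\in\mathcal P(G,\sigma)}E_P|\hat\theta-\theta(P)|$ over protocols and estimators. The honest length $H_r(n,m,\sigma)$ is the infimum of worst-case expected length over protocols and intervals with coverage at least $1-\alpha$ on $\mathcal P(G,\sigma)$.

## 4 Optimal estimation and interval length

**Definition 4 (Frontier rate).** Let $\Phi_{\infty,J}$ be as in (1). For finite $r$ put

$$\Phi_{r,J}=\inf_{1=h_0\ge h_1\ge\dots\ge h_r=2^{-J}}\ \max_{1\le j\le r}\frac{G(h_{j-1})}{h_j^2}.$$

Set $\Psi_{r,J}=1+\sigma^2\Phi_{r,J}$. Let $J_r$ be the largest integer $J\ge0$ such that

$$4^{-\beta J}G(2^{-J})\min\{n,\ m/\Psi_{r,J}\}\ge1,\tag{3}$$

with $J_r=0$ if there is none. The frontier rate is $\rho_r=2^{-\beta J_r}$.

**Theorem 1 (Sequential frontier).** For every regular $G$, all $n,m\ge1$ and all $\sigma\in[0,1]$,

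$$R_\infty(n,m,\sigma)\asymp H_\infty(n,m,\sigma)\asymp\rho_\infty .$$

One protocol, which depends on neither $G$ nor the error law, attains both upper bounds. Both lower bounds hold on the Gaussian subclass with $F_0=F_1=G$ and binary outcomes.

**Theorem 2 (Frontier with $r$ rounds).** For every finite $r$, every regular $G$, all $n,m\ge1$ and all $\sigma\in[0,1]$,

$$R_r(n,m,\sigma)\asymp H_r(n,m,\sigma)\asymp\rho_r,$$

with constants that also depend on $r$. The attaining protocol depends on $G$ but not on the error law. The lower bounds hold on the same subclass as in Theorem 1.

The risk $R_\infty(n,n,0)$ is the minimax risk for $n$ exactly observed doses. The next result says when $n$ noisy measurements do as well.

**Corollary 1 (When the error-free rate is attainable).** Fix a regular $G$ and $\sigma\in(0,1]$. The ratio $R_\infty(n,n,\sigma)/R_\infty(n,n,0)$ is bounded in $n$ if and only if

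$$\sum_{j\ge0}u_j\big(1+|\log u_j|\big)<\infty .\tag{4}$$

Otherwise the ratio tends to infinity.

Since $\sum_ju_j\asymp\int|t|^{-2}dG$, condition (4) requires a finite inverse-square moment. It is slightly stronger: an envelope with $u_j\asymp1/(j\log^2j)$ has a finite moment and violates (4).

**Corollary 2 (Power envelopes).** Let $G$ be regular with $G(h)\asymp h^D$ on $(0,1]$, where $D>0$. Put $N=\min(n,m)$ and $L=\log(eN)$. Uniformly in $n,m,\sigma$,

$$\rho_\infty\asymp N^{-\beta/(2\beta+D)}+\begin{cases}(\sigma^2/m)^{\beta/(2\beta+2)},&D<2,\\[2pt] \{\sigma^2L\log(eL)/m\}^{\beta/(2\beta+2)},&D=2,\\[2pt]0,&D>2.\end{cases}$$

For finite $r$, with $s_r=\sum_{i=0}^{r-1}(D/2)^i$,

$$\rho_r\asymp N^{-\beta/(2\beta+D)}+(\sigma^2/m)^{\beta/(2\beta+D+2/s_r)}.$$

The constants may depend on $D$ and on those in $G(h)\asymp h^D$.

In the model of [S], $D=\kappa+1$. Table 1 compares ways of spending $n$ measurements there.

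**Table 1.** Optimal rates in the model of [S], with $m=n$ and fixed $\sigma\in(0,1/4]$.

| Allocation | Risk and honest length |
|---|---|
| One measurement per subject [S, Theorem 1] | $(\log\log n/\log n)^\beta$ |
| One round | $n^{-\beta/(2\beta+\kappa+3)}$ |
| Two rounds | $n^{-\beta/\{2\beta+\kappa+1+4/(\kappa+3)\}}$ |
| Sequential, $\kappa<1$ | $n^{-\beta/(2\beta+2)}$ |
| Sequential, $\kappa=1$ | $(\log n\log\log n/n)^{\beta/(2\beta+2)}$ |
| Sequential, $\kappa>1$ | $n^{-\beta/(2\beta+\kappa+1)}$, the error-free rate |

Away from the critical exponent, few rounds are needed to reach the sequential rate.

**Proposition 1 (Number of rounds).** Let $G$ be as in Corollary 2 with $D\ne2$. Fix $\sigma\in(0,1]$, take $m=n\ge3$, and put $r_n^*=\log\log n/|\log(D/2)|$. There is a constant $C$, depending also on $G$ and $\sigma$, such that $R_r\le CR_\infty$ whenever $r\ge r_n^*+C$. If $r_n\le(1-\varepsilon)r_n^*$ for a fixed $\varepsilon\in(0,1)$, then $R_{r_n}/R_\infty\to\infty$.

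## 5 Observable estimation and honest intervals

### 5.1 Screening and local fitting

Fix an integer $K_0\ge2$ with $2^{K_0}\ge2^{4\ell+\beta+1}C_G$. A *block at radius $h$* is the average of

$$b(h)=1+\lfloor64d\sigma^2/h^2\rfloor$$

new measurements on one subject. Its conditional mean squared error is at most $h^2/64$.

**Definition 5 (Screening schedule).** A schedule consists of radii $1\ge h_1\ge\dots\ge h_r=h>0$ and integers $K_j\ge K_0$ with $\sum_j4^{-K_j}\le1/2$. At stage $j$ a subject receives $K_j$ blocks at radius $h_j$. The subject passes if at least half of them lie within $2h_j$ of $a_0$, and is dropped otherwise. A subject entering the last stage also receives $2\ell$ extra blocks at radius $h$, which play no part in the decision. A *survivor* passes every stage.

The majority vote is the usual median-of-means device. The extra blocks supply unbiased polynomial moments under an unknown error law. Subtract $a_0$ from them, divide by $h$, and call the results $V^{(1)},\dots,V^{(2\ell)}$. For a multi-index with $|\gamma|\le2\ell$, write $z^\gamma$ as a product of $|\gamma|$ coordinates and evaluate the $i$th factor at $V^{(i)}$. Call this product $Z_\gamma$, with $Z_0=1$.

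**Definition 6 (Local fit).** Given $k\ge1$ survivors from stratum $x$, let $\hat\Gamma$ be their average of $(Z_{\gamma+\gamma'})_{|\gamma|,|\gamma'|\le\ell}$. Let $\hat y$ be their average of $(YZ_\gamma)_{|\gamma|\le\ell}$. Put $\lambda=c_{\rm lo}c_G/(2C_1)$, with $C_1$ from Lemma 1. If all eigenvalues of $\hat\Gamma$ are at least $\lambda/2$, let $\hat\mu_x$ be the coordinate $\gamma=0$ of $\hat\Gamma^{-1}\hat y$, clipped to $[0,1]$. Otherwise, or if there are no survivors, let $\hat\mu_x=1/2$.

### 5.2 A protocol that does not know the envelope

The protocol works through finer and finer resolutions until a budget runs out. Each run uses the counts from the previous run to learn which stages are expensive, and gives those stages fewer blocks.

**Algorithm 1.** Let $j_\sigma$ be the least $j\ge0$ with $2^{-j}\le\sigma$, with $j_\sigma=\infty$ if $\sigma=0$. For $J=0,1,2,\dots$, perform runs $(J,0)$ and $(J,1)$. Run $(J,x)$ is as follows.

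1. Use stages $j=\min(j_\sigma,J),\dots,J$, with radii $2^{-j}$. The first and last stages have $K_0$ blocks.
2. For $j_\sigma<j<J$, let $Q_j$ be the number of subjects who passed stage $j$ in run $(J-1,x)$. Set
$$\hat f_j=\frac{4^jQ_j}{\sum_{j_\sigma<i<J}4^iQ_i},\qquad K_j=K_0+\lceil\log(1/\hat f_j)\rceil .$$
3. Take unused subjects in order. Discard those with $X\ne x$ and screen the others, until $\lceil4^{\beta J}\rceil$ have survived.

Stop when subject $n+1$ or measurement $m+1$ would be needed. Let $\hat J$ be the last $J$ completed for both strata, and compute $\hat\mu_x$ from run $(\hat J,x)$. If there is no such $J$, set $\hat J=-1$ and $\hat\mu_x=1/2$. With $\hat p_x$ the stratum frequencies among all $n$ subjects, output

$$\hat\theta=\hat p_0\hat\mu_0+\hat p_1\hat\mu_1,\qquad \hat I=\big[\hat\theta-C_*2^{-\beta\hat J}/\alpha,\ \hat\theta+C_*2^{-\beta\hat J}/\alpha\big].$$

Every run uses a valid schedule, because $\sum_j4^{-K_j}\le3\cdot4^{-K_0}\le1/2$.

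**Theorem 3 (Sequential upper bound).** There is a $C_*$, depending only on the class constants, with the following property. For all $n,m,\sigma$, every regular $G$ and every $P\in\mathcal P(G,\sigma)$,

$$E|\hat\theta-\theta(P)|\le C\rho_\infty,\qquad P\{\theta(P)\in\hat I\}\ge1-\alpha,\qquad E\,\mathrm{length}(\hat I)\le C\rho_\infty .$$

### 5.3 Screening in parallel

When rounds are limited, subjects go through each stage together.

**Theorem 4 (Upper bound for a given schedule).** Let $G$ be regular. For a schedule with $r$ stages and final radius $h$, put $h_0=1$ and

$$S=\sum_{j=1}^rK_j\,b(h_j)\,G(h_{j-1}).$$

There is an $r$-round protocol whose risk and honest length on $\mathcal P(G,\sigma)$ are at most

$$C\Big[h^\beta+\{G(h)\min(n,m/S)\}^{-1/2}\Big].$$

The constant does not depend on $r$.

## 6 Observed-law lower bounds

One pair of laws serves against all protocols with a given number of rounds.

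**Theorem 5 (Lower witnesses).** Put $\zeta_\infty=1$, and $\zeta_r=2^{-r/2}$ for finite $r$. Fix $\epsilon_0>0$. For every regular $G$ and all $n,m,\sigma,r$, the Gaussian subclass contains laws $P_\star,P_1$ with binary outcomes and $F_0=F_1=G$ such that

$$\theta(P_1)-\theta(P_\star)\ge c\,\zeta_r\rho_r .$$

Under every protocol with at most $r$ rounds, the two laws of the observed data are within total variation $\epsilon_0$. The constant $c$ depends only on $\epsilon_0$ and the class constants.

The two mean responses differ by a bump of width $h$ that integrates to zero under $G$. A subject's outcome is informative only to the extent that the measurements locate the dose within the bump.

Let $\tau$ be the number of measurements the subject receives. Let $q$ be the expectation of $\min(\tau h^2/\sigma^2,1)$ for a subject whose dose is exactly $a_0$. Lemma 3 bounds the subject's information by $Ch^{2\beta}G(h)\,q$. Lemmas 4 and 5 show that a subject drawn from $G$ then costs at least $c\zeta_r^2\Psi_{r,J}\,q$ measurements on average, where $h=2^{-J}$. Both bounds are linear in $q$, so they can be summed over subjects however the protocol distributes its effort.

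## 7 Discussion

Corollary 2 gives the average number of measurements per subject needed to match $n$ error-free subjects. In one round it has order $1+\sigma^2n^{2/(2\beta+D)}$. This agrees with the first threshold in [S], since averaging $m/n$ replicates divides the error scale by $\sqrt{m/n}$. With sequential allocation the order falls to $1+\sigma^2n^{(2-D)/(2\beta+D)}$ for $D<2$, to $1+\sigma^2\log n\log\log n$ for $D=2$, and to a constant for $D>2$.

The reason is that a subject at distance $|t|$ from the target can be dismissed after roughly $1+\sigma^2/|t|^2$ measurements. When doses near the target are scarce, almost everyone is dismissed quickly. The few relevant subjects can then be measured very precisely at little total cost.

Knowing that the errors are Gaussian does not improve the rate, for any fixed number of rounds or without a limit on rounds. The upper bounds use only unbiasedness and a variance bound, while the lower bounds allow full use of Gaussian deconvolution.

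## 8 Limitations and future work

The results require conditionally independent, unbiased replicates. A persistent subject-specific reporting bias cannot be averaged away and is outside the model. There is also no cap per subject. Each survivor receives a number of measurements at least of order $\sigma^2/h^2$. This is more plausible for repeated assays of stored specimens or for sensor readings than for questionnaires.

We estimate the mean at one dose, with two strata and known class constants, including $\beta$. Whole-curve estimation, continuous confounders and adaptation to smoothness are not treated. The numerical constants are not tuned for practice.

Theorem 1 is a worst-case statement over error laws. A known law with sharp edges, such as uniform rounding error, may allow a lower cost. We have not determined the number of rounds needed at $D=2$.

## Appendices

## A Screening and observable risk bounds

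**Lemma 1 (Screening probabilities).** For any schedule, let $\pi_j(x,t)$ be the conditional probability of passing stages $1,\dots,j$. Then $\pi_j\ge1/2$ on $B_{h_j}$, and

$$\tfrac12c_{\rm lo}G(h_j)\le\int\pi_j\,dF_x\le\int(1+|t|/h_j)^{4\ell+\beta}\pi_j\,dF_x\le C_1G(h_j).$$

The constant $C_1$ depends only on the class constants.

*Proof.* Let $|t|\le h_j$ and $i\le j$. A block at stage $i$ falls outside the acceptance ball only if its error exceeds $h_i$. By Chebyshev's inequality this has probability at most $1/64$. Stage $i$ is therefore failed with probability at most $2^{K_i}64^{-K_i/2}=4^{-K_i}$. A union bound gives $\pi_j\ge1/2$, and the first inequality follows.

If $|t|\ge4h_j$, a block at stage $j$ falls inside the ball only if its error is at least $|t|/2$. This has probability at most $(h_j/4|t|)^2$. Hence $\pi_j\le2^{K_j}(h_j/4|t|)^{K_j}$ there, and for all $t$,

$$\pi_j(x,t)\le\min\{1,(4h_j/|t|)^{K_0}\}.$$

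For $i\ge1$, the shell $2^{i-1}h_j<|t|\le2^ih_j$ has $F_x$-mass at most $c_{\rm hi}C_G^iG(h_j)$. It contributes at most $C(C_G2^{4\ell+\beta-K_0})^iG(h_j)\le C2^{-i}G(h_j)$ to the last integral. The ball $B_{h_j}$ contributes at most $CG(h_j)$. Summing proves the claim. ∎

**Lemma 2 (Local fit).** For any schedule with final radius $h$, the fit from $k$ independent survivors in stratum $x$ satisfies

$$E|\hat\mu_x-\mu_x(a_0)|\le C(h^\beta+k^{-1/2}).$$

*Proof.* A survivor's centered dose has law $\tilde F\propto\pi_r\,dF_x$. Lemma 1 gives

$$\int(1+|t|/h)^{4\ell+\beta}\,d\tilde F\le C.\tag{5}$$

Given $(X,A)$, the outcome, the screening blocks and the extra blocks are independent. So, given $(X,A)$ and survival,

$$EZ_\gamma=(t/h)^\gamma,\qquad E[YZ_\gamma]=\mu_x(A)(t/h)^\gamma,\qquad EZ_\gamma^2\le(1+|t|/h)^{4\ell}.$$

Let $v(z)=(z^\gamma)_{|\gamma|\le\ell}$. The means of $\hat\Gamma$ and $\hat y$ are

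$$\Gamma=\int v(t/h)v(t/h)^\top d\tilde F,\qquad y=\int v(t/h)\mu_x(a_0+t)\,d\tilde F .$$

By (5), $E\|\hat\Gamma-\Gamma\|+E|\hat y-y|\le Ck^{-1/2}$. Restricting the integral to $B_h$ and using (2) and Lemma 1 gives $\Gamma\succeq\lambda I$.

Write the Taylor polynomial of $\mu_x$ at $a_0$ as $\vartheta^\top v(t/h)$. Then $|\vartheta|\le C$, $\vartheta_0=\mu_x(a_0)$, and the remainder is at most $C|t|^\beta$. By (5), $|y-\Gamma\vartheta|\le Ch^\beta$.

On the event $\hat\Gamma\succeq(\lambda/2)I$, the error is at most $(2/\lambda)|\hat y-\hat\Gamma\vartheta|$. This has expectation at most $C(h^\beta+k^{-1/2})$. The complementary event implies $\|\hat\Gamma-\Gamma\|>\lambda/2$, so it has probability at most $Ck^{-1/2}$. The error never exceeds one. ∎

## B Stopping rules and the observed-experiment converse

This appendix concerns one subject, with $\sigma>0$. Let $P_t$ be the law of independent $N(a_0+t,\sigma^2I)$ measurements, with natural filtration $(\mathcal F_k)$. Write $E_t$ for its expectation and $E_G=\int E_t\,dG(t)$. For a bounded stopping time $\tau\ge0$ and $T>0$, define

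$$q(T)=E_0\min(\tau/T,1).$$

The function $q$ is continuous and nonincreasing, and $Tq(T)$ is nondecreasing. Because $\mathcal F_0$ is trivial,

$$E_G\tau\ge\mathbf 1\{\tau\ge1\}\ge q(T).\tag{6}$$

For a bounded stopping time $\eta$, Wald's identity gives the Kullback–Leibler divergence on $\mathcal F_\eta$:

$$\mathrm{KL}_\eta(P_s,P_t)=\frac{|s-t|^2}{2\sigma^2}E_s\eta .\tag{7}$$

The squared Hellinger distance $\mathsf H_\eta^2(s,t)=\int(\sqrt{dP_s}-\sqrt{dP_t})^2$ on $\mathcal F_\eta$ is at most either divergence. If $\xi\in[0,1]$ is $\mathcal F_\eta$-measurable, the triangle inequality in $L^2$ gives $\sqrt{E_0\xi}\le\sqrt{E_t\xi}+\mathsf H_\eta(0,t)$. Hence

$$E_0\xi\le2E_t\xi+\frac{|t|^2}{\sigma^2}\min(E_0\eta,E_t\eta).\tag{8}$$

Finally, put $a=\sqrt{c_G/2}$, which is less than one. Applying (2) to $\Pi(z)=z_1$ gives

$$G\{ah<|t|\le h\}\ge\tfrac12c_GG(h),\qquad0<h\le1.\tag{9}$$

### B.1 Information from one subject

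**Lemma 3 (Information bound).** Let $\delta$ be bounded and supported in $B_h$, with $\int\delta\,dG=0$. Let $\bar\delta$ be the posterior mean of $\delta(t)$ given $\mathcal F_\tau$, under the prior $G$. Then $E_G\bar\delta=0$ and

$$E_G\bar\delta^{\,2}\le96\,\|\delta\|_\infty^2\,G(h)\,q(\sigma^2/h^2).$$

*Proof.* The first claim is the tower property. Put $T=\sigma^2/h^2$, $q=q(T)$ and $\eta=\tau\wedge\lfloor T\rfloor$. Let $\Lambda_k(s)=dP_s/dP_0$ on $\mathcal F_k$.

1. Fix $|s|\le h$. By (7), $\mathsf H^2_\eta(0,s)\le q/2$. We have $\mathsf H^2_\tau=2-2E_0\sqrt{\Lambda_\tau}$, and $\tau=\eta$ on $\{\tau\le T\}$. Using $z\le2+(z-1)^2$,
$$\mathsf H^2_\tau(0,s)\le\mathsf H^2_\eta(0,s)+2E_0\big[\sqrt{\Lambda_\eta(s)};\tau>T\big]\le3\mathsf H^2_\eta(0,s)+4P_0(\tau>T)\le6q .$$
Therefore $\mathsf H_\tau^2(s,s')\le24q$ for $s,s'\in B_h$.

2. Write $\Lambda=\Lambda_\tau$. Since $\int\delta\,dG=0$,
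$$G(h)\int\delta\Lambda\,dG=\iint_{B_h^2}\delta(s)\{\Lambda(s)-\Lambda(s')\}\,dG(s)\,dG(s').$$
Factor the difference as a difference of square roots times their sum. The squared sum integrates to at most $4G(h)\int\Lambda\,dG$. Cauchy–Schwarz then gives
$$\frac{(\int\delta\Lambda\,dG)^2}{\int\Lambda\,dG}\le\frac{4\|\delta\|_\infty^2}{G(h)}\iint_{B_h^2}\big(\sqrt{\Lambda(s)}-\sqrt{\Lambda(s')}\big)^2dG(s)\,dG(s').$$
The left side has $P_0$-expectation $E_G\bar\delta^{\,2}$. Step 1 bounds the expectation of the right side as claimed. ∎

### B.2 Cost of an arbitrary stopping rule

**Lemma 4 (Entropy cost).** For every bounded stopping time and every $J\ge0$,

$$E_G\tau\ge c\,\Psi_{\infty,J}\,q(\sigma^24^J).$$

*Proof.* Put $T_j=\sigma^24^j$ and $q=q(T_J)$, and assume $q>0$. For $0\le j\le J$ define

$$f_j=u_j/U_J,\qquad M_j=\log(e/f_j),\qquad e_j=\inf_{|t|\le2^{-j}}E_t\tau/T_j .$$

1. *Reduction to scales.* Each point lies in at most $1+\log_2(1/a)$ of the shells $\{a2^{-j}<|t|\le2^{-j}\}$. By (9),
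$$E_G\tau\ge c\,\sigma^2\sum_{j=0}^Ju_je_j.\tag{10}$$
Apply (8) with $\eta=\tau$ and $\xi=\min(\tau/T_j,1)$. This gives
$$e_j\ge q(T_j)/3\ge q/3.\tag{11}$$

2. *Windows.* Put
$$T_j^-=T_j/(8M_j),\qquad T_j^+=M_jT_j,\qquad w_j=q(T_j^-)-q(2T_j^+).$$
On $\{\tau\le T_j^+\}$ we have $\tau/(2T_j^+)\le\frac12\min(\tau/T_j^-,1)$. Thus
$$E_0\big[\min(\tau/T_j^-,1);\ \tau\le T_j^+\big]\le2w_j .$$
For the event $\Omega_j=\{T_j^-<\tau\le T_j^+\}$, it follows that
$$P_0(\Omega_j)\le2w_j,\qquad P_0(\tau>T_j^+)\ge q-2w_j.\tag{12}$$
Call $j$ *exceptional* if $q(T_j)<M_jq$ and $w_j>q\sqrt{f_j}/4$.

3. *Every other index satisfies $e_j\ge M_jq/67$.* If $q(T_j)\ge M_jq$, this follows from (11). Otherwise $q(T_j)<M_jq$ and $w_j\le q\sqrt{f_j}/4$. Then $q(T_j^-)\le w_j+q(T_j)\le2M_jq$.

   Fix $|t|\le2^{-j}$. Apply (8) with $\eta=\tau\wedge\lfloor T_j^-\rfloor$ and $\xi=\mathbf 1\{\tau>T_j^-\}$. With (12),
$$\frac q2\le2P_t(\tau>T_j^-)+\frac{T_j^-q(T_j^-)}{T_j}\le2P_t(\tau>T_j^-)+\frac q4 .$$
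So $P_t(\tau>T_j^-)\ge q/8$. If $P_t(\tau>T_j^+)\ge q/16$, then $E_t\tau/T_j\ge M_jq/16$.

   In the remaining case $P_t(\Omega_j)\ge q/16$. The variational inequality for relative entropy gives, for $z\ge0$,
$$zP_t(\Omega_j)\le\mathrm{KL}_\tau(P_t,P_0)+\log E_0e^{z\mathbf 1_{\Omega_j}}\le\frac{E_t\tau}{2T_j}+e^zP_0(\Omega_j).$$
Take $z=(M_j-1)/2$, so that $e^z=f_j^{-1/2}$. By (12) the last term is at most $q/2$. Rearranging and using (11),
$$M_jq\le16E_t\tau/T_j+17q\le67E_t\tau/T_j .$$

4. *Exceptional indices have bounded weight.* Fix an integer $i\ge1$ and consider the exceptional $j$ with $i\le M_j<i+1$. Each has $f_j\le e^{1-i}$ and $w_j>qe^{-i/2}/4$.

   The number $w_j$ is the decrease of $q(\cdot)$ over a subinterval of $\big(T_j/(8(i+1)),\,2(i+1)T_j\big]$. A point lies in at most $i+3$ of these intervals. If $j_0$ is the least index considered, they all lie to the right of $T_{j_0}/(8(i+1))$. At that point $q(\cdot)$ is at most $8(i+1)q(T_{j_0})\le8(i+1)^2q$.

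   Hence these $w_j$ sum to at most $8(i+3)^3q$, and there are at most $32(i+3)^3e^{i/2}$ such indices. Summing over $i$,
$$\sum_{j\text{ exceptional}}f_jM_j\le\sum_{i\ge1}32(i+3)^4e^{1-i/2}=:C_0<\infty .$$

5. *Conclusion.* Steps 3 and 4, with (11), give
$$q\,\Phi_{\infty,J}=q\sum_ju_jM_j\le67\sum_ju_je_j+C_0qU_J\le(67+3C_0)\sum_ju_je_j .$$
Combine this with (10) and (6). ∎

### B.3 Cost with a limited number of rounds

Call $\tau$ an *$r$-round rule* if there are stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_r=\tau$ such that each $\tau_j$ is $\mathcal F_{\tau_{j-1}}$-measurable.

**Lemma 5 (Round cost).** For every bounded $r$-round rule and every $J\ge0$,

$$E_G\tau\ge2^{-r-2}\,\Psi_{r,J}\,q(\sigma^24^J).$$

*Proof.* Put $h=2^{-J}$ and $q=q(\sigma^24^J)$. By (6) it suffices to show $\sigma^2\Phi_{r,J}\,q\le2^{r+1}E_G\tau$. Always $\Phi_{r,J}\ge1$, and (6) covers the case of equality. So fix $1\le\phi<\Phi_{r,J}$.

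Define $h_0=1$ and $h_j=\sqrt{G(h_{j-1})/\phi}$. This sequence is nonincreasing, by induction. If $h_r\le h$, the chain $\max(h_j,h)$ would give $\Phi_{r,J}\le\phi$. Hence $h_r>h$.

Put $T_j=\sigma^2/h_j^2$ and $q_j=E_0\min(\tau_j/T_j,1)$. Then $q\le q_r$. Since $\tau_1$ is deterministic, $q_1\le E_G\tau/(\sigma^2\phi)$.

For $j\ge2$, the variable

$$\xi=\min(\tau_j/T_j,1)\,\mathbf 1\{\tau_{j-1}\le T_{j-1}\}$$

is measurable at time $\eta=\tau_{j-1}\wedge\lfloor T_{j-1}\rfloor$. For $|t|\le h_{j-1}$, inequality (8) gives $E_0\xi\le2E_t\tau/T_j+q_{j-1}$. Also $q_j\le E_0\xi+P_0(\tau_{j-1}>T_{j-1})\le E_0\xi+q_{j-1}$.

Average over $G$ conditioned on $B_{h_{j-1}}$, and use $T_jG(h_{j-1})=\sigma^2\phi$. This yields

$$q_j\le2q_{j-1}+\frac{2E_G\tau}{\sigma^2\phi}.$$

By induction $q_r\le2^{r+1}E_G\tau/(\sigma^2\phi)$. Let $\phi\uparrow\Phi_{r,J}$. ∎

## C Proofs of the main results

**Proof of Theorem 3.** Extend the sample to an infinite sequence and run Algorithm 1 without budgets. Let $n_J$ and $m_J$ count the subjects and measurements used through run $(J,1)$. The actual protocol has $\hat J\ge J$ exactly when $n_J\le n$ and $m_J\le m$.

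1. *Accuracy and coverage.* Let $\mathcal H$ be generated by all strata and all pass/fail indicators. It determines every schedule and $\hat J$. A subject affects the treatment of later subjects only through these variables. Given $\mathcal H$, the survivors of a run are therefore independent draws from the survivor law of that run's schedule. Lemma 2 gives
$$E\big[|\hat\mu_x-\mu_x(a_0)|\mid\mathcal H\big]\le C2^{-\beta\hat J},$$
which also holds when $\hat J=-1$. Moreover,
$$|\hat\theta-\theta|\le\sum_x|\hat\mu_x-\mu_x(a_0)|+|\hat p_1-p_1|,\qquad E|\hat p_1-p_1|\le n^{-1/2},\qquad 4^{\beta\hat J}\le n .$$
Hence $E[2^{\beta\hat J}|\hat\theta-\theta|]\le C_*$ for a constant $C_*$, and Markov's inequality gives coverage. The risk and the expected length are both at most $CE2^{-\beta\hat J}$.

2. *The learned weights.* Let $j_\sigma<j<J$ and condition on the schedule of run $(J-1,x)$. Let $\omega_j$ be the probability that a subject is in stratum $x$ and passes all stages through $j$. Lemma 1 gives $\omega_j\asymp G(2^{-j})$.

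   The count $Q_j$ is a sum of $k=\lceil4^{\beta(J-1)}\rceil$ geometric variables with success probability $\omega=\omega_{J-1}/\omega_j$. Such a variable $\xi$ satisfies $P(\omega\xi\le z)\le z$, so $E\log(\omega\xi)\ge-1$. Concavity of the logarithm gives
$$E\log\frac{Q_j}k\ge\log\frac{\omega_j}{\omega_{J-1}}-1,\qquad E\log\sum_i\frac{4^iQ_i}k\le\log\sum_i\frac{4^i\omega_i}{\omega_{J-1}} .$$
Thus $E\log(1/\hat f_j)\le\log(U_J/u_j)+C$. Consequently every stage of run $(J,x)$ has
$$EK_j\le C\log(eU_J/u_j).$$

3. *Cost of a run.* Condition on the schedule of run $(J,x)$. By Lemma 1 it uses at most $C4^{\beta J}/G(2^{-J})$ subjects in expectation.

   Its first stage has $\sigma^24^j\le4$ and costs at most $C$ per subject. A later stage $j$ is reached with probability at most $CG(2^{-j})$, and costs at most $CK_j\sigma^24^j$. The expected cost per subject is thus at most $C(1+\sigma^2\sum_ju_jK_j)$.

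   Apply Wald's identity, average over the schedule using step 2, and sum over runs. Since $1/G(2^{-J})$ and $\Psi_{\infty,J}$ are nondecreasing in $J$,
$$En_J\le\frac{C4^{\beta J}}{G(2^{-J})},\qquad Em_J\le\frac{C4^{\beta J}\Psi_{\infty,J}}{G(2^{-J})}.$$

4. *The resolution reached.* If $J_\infty=0$ the theorem is immediate. Otherwise (3) holds at $J_\infty$. Markov's inequality and the same monotonicity give $P(\hat J<J)\le C4^{-\beta(J_\infty-J)}$ for $0\le J\le J_\infty$. Therefore
$$E2^{-\beta\hat J}\le2^{-\beta J_\infty}+C\sum_{J=0}^{J_\infty}2^{-\beta(J-1)}4^{-\beta(J_\infty-J)}\le C\rho_\infty .\qquad∎$$

**Proof of Theorem 4.** By Lemma 1, one subject costs at most $C_2S$ measurements in expectation, for a constant $C_2$. Since $G(h_{j-1})\ge G(h)$, we may choose $C_2$ so that the cost is also at most $C_2S/G(h)$ on every path.

Put $n'=\lfloor\min\{n,m/(2C_2S)\}\rfloor$. If $n'=0$, the claimed bound exceeds a positive constant and is trivial. Otherwise screen $n'$ subjects in parallel, one stage per round. If a round would exceed the budget, stop and report $1/2$.

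Without that stop, the total cost has mean at most $m/2$ and variance at most $n'(C_2S)^2/G(h)$. By Chebyshev's inequality the stop has probability at most $\min\{1,1/(n'G(h))\}\le\{n'G(h)\}^{-1/2}$.

In the unstopped screening, the number $k_x$ of survivors in stratum $x$ is binomial with mean at least $cn'G(h)$. Hence

$$E\min(1,k_x^{-1/2})\le\Big\{E\frac2{k_x+1}\Big\}^{1/2}\le C\{n'G(h)\}^{-1/2}.$$

Apply Lemma 2 given the strata and pass/fail indicators, and combine strata as in Algorithm 1. This proves the risk bound. The interval with radius equal to that bound divided by $\alpha$ is honest, by Markov's inequality. ∎

**Proof of Theorem 5.** Put $J=J_r+1$ and $h=2^{-J}$, so that (3) fails at $J$.

1. *Witnesses.* Fix smooth $\varphi_0,\varphi_1:\mathbb R^d\to[0,1]$ supported in $B_1$. Require $\varphi_0(0)=1$, $\varphi_1(0)=0$, and $\varphi_1=1$ on $\{a/2<|z|\le1/2\}$. By (2) and (9),
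$$\lambda_h:=\frac{\int\varphi_0(t/h)\,dG}{\int\varphi_1(t/h)\,dG}\le\frac{2C_G}{c_G}.$$
Let $\delta(t)=\epsilon h^\beta\{\varphi_0(t/h)-\lambda_h\varphi_1(t/h)\}$. Then
$$\int\delta\,dG=0,\qquad\delta(0)=\epsilon h^\beta,\qquad\|\delta\|_\infty\le C\epsilon h^\beta .$$
For $\epsilon\le c$, we have $\|\delta\|_\infty\le1/4$, and $1/2+\delta(\cdot-a_0)$ satisfies Assumption 2.

   Take independent $X\sim\mathrm{Bernoulli}(1/2)$, $t\sim G$ and $U\sim\mathrm{Unif}[0,1]$, with Gaussian measurements. As in [S], set $Y(a)=\mathbf 1\{U\le\mu(a)\}$. Use $\mu=1/2$ under $P_\star$ and $\mu=1/2+\delta(\cdot-a_0)$ under $P_1$. The targets differ by $\epsilon h^\beta$.

2. *Likelihood of the observed data.* Suppose subject $i$ receives $\tau^{(i)}$ measurements. Let $\bar\delta_i$ be the posterior mean of $\delta(t)$ given these measurements, under the prior $G$. The protocol's decisions are the same functions of the past under both laws, so they cancel from the likelihood ratio. That ratio is
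$$\prod_{i=1}^n\{1+2(2Y_i-1)\bar\delta_i\}.$$

3. *One subject at a time.* Fix $i$. Condition on the seed, all pairs $(X_j,Y_j)$, and the complete measurement sequences of the other subjects. Under $P_\star$, subject $i$'s dose and measurements are independent of these variables.

   After conditioning, $\tau^{(i)}$ is a stopping time for subject $i$'s measurements, bounded by $m$. Indeed, its first $k$ measurements determine the course of the protocol until measurement $k+1$ is requested. When $r$ is finite, $\tau^{(i)}$ is an $r$-round rule.

   For $\sigma>0$, let $q^{(i)}$ be the value of $q(\sigma^2/h^2)$ for this stopping time. Use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. By Lemma 3, the divergence between the observed-data laws satisfies
$$\mathrm{KL}(P_\star,P_1)\le384\,\|\delta\|_\infty^2G(h)\sum_iE_\star q^{(i)}.\tag{13}$$
Each $q^{(i)}\le1$, and $\sum_iE_\star\tau^{(i)}\le m$. Lemma 4 or Lemma 5 therefore gives
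$$\sum_iE_\star q^{(i)}\le C\zeta_r^{-2}\min\{n,m/\Psi_{r,J}\}.\tag{14}$$

   For $\sigma=0$, put $q^{(i)}=\mathbf 1\{\tau^{(i)}\ge1\}$, which is fixed by the conditioning. Then $\bar\delta_i=q^{(i)}\delta(t_i)$, and (13) and (14) hold directly.

4. *Conclusion.* Since (3) fails at $J$, the divergence is at most $C\epsilon^2\zeta_r^{-2}$. Take $\epsilon$ to be a small multiple of $\zeta_r$ and apply Pinsker's inequality. ∎

**Proof of Theorems 1 and 2.** Take the witnesses of Theorem 5 with $\epsilon_0=(1-2\alpha)/2$, and let $\Delta$ be their separation. The two risks of any estimator sum to at least $\Delta(1-\epsilon_0)$. An honest interval contains both targets with $P_\star$-probability at least $1-2\alpha-\epsilon_0=\epsilon_0$. Its expected length is thus at least $\epsilon_0\Delta$. This proves all the lower bounds.

Theorem 3 gives the upper bounds for $r=\infty$. For finite $r$ we may assume $J_r\ge1$. Choose a chain whose maximum in Definition 4 is at most $2\Phi_{r,J_r}$, and set $K_j=K_0+j$. Then $S\le C_r\Psi_{r,J_r}$. Theorem 4 and (3) give the upper bounds. ∎

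**Proof of Corollary 1.** The sequence $\Phi_{\infty,J}$ is nondecreasing and satisfies

$$U_J\le\Phi_{\infty,J}=U_J\log(eU_J)+\sum_{j\le J}u_j\log(1/u_j).$$

It is therefore bounded exactly when (4) holds. Let $J(\sigma)$ denote $J_\infty$ at $m=n$. It tends to infinity with $n$.

Suppose $\Phi_{\infty,J}$ is bounded. Lowering $J$ by one multiplies $4^{-\beta J}G(2^{-J})$ by at least $4^\beta$. Hence $J(\sigma)\ge J(0)-C$, with $C$ depending on $G$.

Suppose it is unbounded. By doubling, (3) with zero noise holds at $J(\sigma)+i$ whenever $(4^\beta C_G)^i\le\Psi_{\infty,J(\sigma)}$. Hence $J(0)-J(\sigma)\to\infty$. Theorem 1 converts both conclusions into statements about risks. ∎

**Proof of Corollary 2.** Put $h=2^{-J}$. Since $u_j\asymp2^{(2-D)j}$, summing (1) gives

$$\Phi_{\infty,J}\asymp\begin{cases}h^{D-2},&D<2,\\(J+1)\log\{e(J+1)\},&D=2,\\1,&D>2.\end{cases}$$

For finite $r$, put $\bar D=D/2$ and $x_j=\log(1/h_j)$. Then $\log(h_{j-1}^D/h_j^2)=2(x_j-\bar Dx_{j-1})$, and

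$$\sum_{j=1}^r\bar D^{\,r-j}(x_j-\bar Dx_{j-1})=x_r .$$

The largest of the differences is thus at least $x_r/s_r$. The chain $x_j=s_jx_r/s_r$ attains this value. So $\Phi_{r,J}\asymp h^{-2/s_r}$, uniformly in $r$.

Up to constants, (3) reads $h^{2\beta+D}\ge1/N+\sigma^2\Phi_{r,J}/m$. It holds at $J_r$ unless $J_r=0$, and it fails at $J_r+1$. Solving these two inequalities gives the stated rates. For $D=2$ and $r=\infty$ they first give $J_\infty+1\asymp L$, which is then substituted into $\Phi_{\infty,J}$. ∎

**Proof of Proposition 1.** Put $\bar D=D/2$ and $h=n^{-1/(2\beta+\max(D,2))}$, so that $R_\infty\asymp h^\beta$. Note that $b(h_j)\le C/h_j^2$.

1. *Sufficiency for $D>2$.* For $j\ge1$ take $h_j=\max(h,2^{-\bar D^j-j})$ and $K_j=K_0+j$. End the schedule when $h_j=h$, which happens after at most $r_n^*+C$ stages. We have $G(h_{j-1})/h_j^2\le C4^{-(\bar D-1)j}$, so $S\le C$.

2. *Sufficiency for $D<2$.* Put $y_i=\bar D^{-i}+i-1$. Let $r$ be the least $i$ with $h2^{y_i}\ge1$, so $r\le r_n^*+C$. For $0\le i<r$ take $h_{r-i}=h2^{y_i}$ and $K_{r-i}=K_0+i$. Since $\bar Dy_{i+1}-y_i=1-(1-\bar D)i$,
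$$G(h_{r-i-1})/h_{r-i}^2\le Ch^{D-2}4^{-(1-\bar D)i}.$$
Hence $S\le Ch^{D-2}$. In both cases Theorem 4 gives risk at most $Ch^\beta$.

3. *Necessity.* Theorem 5 and the proof of Corollary 2 give, uniformly in $r$,
$$R_r\ge c\,2^{-r/2}\,n^{-\beta/(2\beta+D+2/s_r)} .$$
Summing the geometric series $s_r$ shows that
$$D+2/s_r-\max(D,2)\ge c\,e^{-r|\log\bar D|}.$$
For $r\le(1-\varepsilon)r_n^*$ the right side is at least $c(\log n)^{\varepsilon-1}$. Thus $R_r/R_\infty\ge c2^{-r/2}\exp\{c(\log n)^\varepsilon\}$. This diverges, because $2^{r/2}$ is at most a power of $\log n$. ∎

## References

[S] The source manuscript for this work, on minimax estimation and honest intervals for a causal mean under Gaussian dose error and polynomially vanishing dose support. Unpublished.

[Q] Adaptive sampling and minimax inference for quantum link fidelity across sessions. arXiv:2612.41514.

[R] Replication counts for estimating a distribution of means. arXiv:2612.50815.

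P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57:1172–1194, 2011.

A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.

L. Chen and J. Li. Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

A. Delaigle, J. Fan and R. J. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association*, 104:348–359, 2009.

A. Delaigle, P. Hall and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics*, 36:665–685, 2008.

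J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21:1900–1925, 1993.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14:1–27, 2005.

W. Huang and Z. Zhang. Nonparametric estimation of the continuous treatment effect with measurement error. *Journal of the Royal Statistical Society, Series B*, 85:474–496, 2023.

V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44:660–681, 2016.

D. Spiegelman and R. Gray. Cost-efficient study designs for binary response data with Gaussian covariate measurement error. *Biometrics*, 47:851–869, 1991.

Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.
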